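# An Inexact Projection Method with Nearly Optimal Linear-Oracle Complexity for Quasimonotone Variational Inequality Problems in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study variational inequalities on a bounded closed convex set that is accessed by linear minimization. The operator is quasimonotone and Lipschitz continuous on a Hilbert space, and at most countably many of its zeros fail to be Minty solutions on the whole space. This last condition holds for every pseudomonotone operator. We construct a method whose feasible outputs converge strongly, with probability one, to the Minty solution nearest the starting point. No weak continuity is assumed. After $N$ linear minimizations the natural residual is $O(N^{-1/2}\log^2N)$, uniformly in the dimension. Up to the logarithmic factor, this is optimal among methods that return convex combinations of oracle answers. The method uses polynomially many operator evaluations, some of them outside the feasible set. We also show that methods confined to the convex hull of the oracle answers, with oracle queries in the span of the observed vectors, have worst-case residual $\Omega(N^{-1/4}/\log N)$. This class includes the extragradient method with Frank–Wolfe inexact projections.

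**Keywords:** variational inequality problem, inexact projection, quasimonotone mapping, strong convergence, linear minimization oracle

## 0 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:H\to H$. The variational inequality problem (VIP) asks for $x\in C$ with

$$\langle F(x),z-x\rangle\ge0\quad\forall z\in C.\tag{1}$$

We write $S$ for its solution set. The set $S_D$ of Minty solutions consists of the points $x\in C$ with

$$\langle F(z),z-x\rangle\ge0\quad\forall z\in C.\tag{2}$$

It is closed and convex, and $S_D\subset S$ when $F$ is continuous. A quasimonotone operator may have zeros in $S\setminus S_D$.

Korpelevich's extragradient method [1] solves monotone problems by the iteration

$$\varrho_t=P_C(\xi_t-\lambda F(\xi_t)),\qquad \xi_{t+1}=P_C(\xi_t-\lambda F(\varrho_t)).$$

Projection methods for quasimonotone problems were developed by Ye and He [2] and by Liu and Yang [3]. Díaz Millán, Ferreira and Ugon [4] replaced both projections by feasible inexact ones. These are computed by the Frank–Wolfe algorithm, which needs only a linear minimization oracle (LMO) for $C$.

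Chu, Liu and Wang [5] extended this scheme to operators that are quasimonotone and Lipschitz continuous on $H$. Their main theorem gives weak convergence to a point of $S$. Besides conditions on the step size and the errors, it assumes that $S_D\neq\emptyset$, that $\|F\|$ is weakly sequentially lower semicontinuous, and that $C\setminus S_D$ contains finitely many zeros of $F$. It gives no bound on the number of LMO calls.

For monotone problems, LMO methods that bring the Minty gap below $\varepsilon$ in $O(\varepsilon^{-2})$ calls are known [6, 7]. Hough [8] proved convergence of the plain Frank–Wolfe iteration for smooth monotone operators in finite dimensions. Harks [9] obtained instance-dependent rates on polytopes under a coercivity condition. The strongly convergent method of Díaz Millán [10] concerns monotone operators and uses an oracle for the Minty gap. We know of no earlier dimension-free LMO bound of order $\varepsilon^{-2}$, up to logarithms, for the residual of a general Lipschitz problem, even a monotone one.

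This paper improves the theorem of [5] by modifying the algorithm.

1. Theorem 1 replaces weak convergence to a point of $S$ by strong convergence to the nearest point of $S_D$. The semicontinuity assumption is dropped, and countably many zeros are allowed in $C\setminus S_D$. For bounded $C$, the assumption $S_D\ne\emptyset$ is also dropped.
2. Theorem 2, the main result, concerns bounded $C$. It combines this convergence with the residual bound $O(N^{-1/2}\log^2N)$ after $N$ LMO calls. The bound is uniform if the condition on zeros holds on $H$. Under the hypotheses of [5], it holds eventually, except possibly when the nearest Minty solution is a zero of $F$ on the boundary of $C$.
3. Theorem 3 shows that the exponent $1/2$ is optimal. It also shows that no choice of steps or tolerances gives the Frank–Wolfe implementation of [5] a uniform exponent above $1/4$.

Up to logarithms, solving the VIP thus takes as many linear minimizations in the worst case as approximating one projection to the same accuracy. The price is a polynomial number of evaluations of $F$, some of them outside $C$. Random perturbations are used to avoid zeros of $F$; they are unnecessary for pseudomonotone operators.

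The construction borrows normalized steps from Nesterov [11] and Konnov [12], and the two-half-space projection of Haugazeau (see [13]). It also uses Blackwell's approachability recursion [14], and the recursive regularization of Allen-Zhu [15] and Chen and Luo [16]. Evaluations outside $C$ were used to save LMO calls in nonsmooth convex minimization in [17, 18]. Our contribution is to make such tools work without monotonicity. We solve the VIP on half-spaces containing $C$, and then use a local strong pseudomonotonicity property of the regularized operator.

Section 1 contains the preliminary lemmas. Section 2 presents the algorithm and its analysis, Section 3 proves the lower bounds, and Section 4 concludes.

## 1 Preliminaries

Throughout, $F$ is $L$-Lipschitz continuous and quasimonotone on $H$, the latter meaning that

$$\langle F(x),y-x\rangle>0\ \Longrightarrow\ \langle F(y),y-x\rangle\ge0 .$$

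It is pseudomonotone if the same implication holds with $\ge$ in place of $>$. Put $n(x)=F(x)/\|F(x)\|$, with $n(x)=0$ when $F(x)=0$. Balls $B(x,r)$ are closed, and "countable" includes finite and empty.

For a nonempty closed convex set $K$, let $S_D(K)$ be defined by (2) with $K$ in place of $C$, and set

$$A(K)=\{y\in K:F(y)=0\}\setminus S_D(K).$$

If $K\subset K'$, then $A(K)\subset A(K')$. If $F$ is pseudomonotone, every $A(K)$ is empty.

For $x\in C$, with $\mathcal N_C$ denoting the normal cone, define

$$R(x)=\|x-P_C(x-F(x)/L)\|,\qquad \widehat R(x)=\operatorname{dist}(0,F(x)+\mathcal N_C(x))/L,$$

and $\operatorname{Gap}(x)=\sup_{z\in C}\langle F(x),x-z\rangle$. Nonexpansiveness of $P_C$ gives

$$R(x)\le\widehat R(x),\qquad |R(x)-R(y)|\le3\|x-y\|.\tag{3}$$

**Definition 1** The feasible inexact projections of $v$ onto $K$ with tolerance $\tau\ge 0$ form the set

$$P_K^{[\tau]}(v)=\{w\in K:\langle v-w,z-w\rangle\le\tau\ \ \forall z\in K\}.$$

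The inexact projection of [4, 5] corresponds to $\tau=\gamma\|w-u\|^2$, where $u$ is a reference point. An LMO for a bounded set $C$ returns, for a given $q$, a minimizer of $\langle q,\cdot\rangle$ over $C$.

**Lemma 1** (a) If $w\in P_K^{[\tau]}(v)$, then $\|w-P_Kv\|^2\le\tau$ and $\|w-z\|^2\le\|v-z\|^2+2\tau$ for all $z\in K$.

(b) If $\operatorname{diam}C\le D$ and $\tau>0$, the Frank–Wolfe algorithm with exact line search finds a point of $P_C^{[\tau]}(v)$ in $O(1+D^2/\tau)$ LMO calls, from any starting point in $C$.

**Proof** For (a), take $z=P_Kv$ in Definition 1 and add $\langle v-P_Kv,w-P_Kv\rangle\le0$. The second inequality follows by expanding $\|(v-w)-(z-w)\|^2$.

Part (b) is the standard argument of [19]. Let $f(w)=\frac12\|w-v\|^2$ and $\gamma(w)=\max_{z\in C}\langle v-w,z-w\rangle\ge f(w)-\min_Cf$. A step lowers $f$ by at least $\alpha\gamma(w)-\alpha^2D^2/2$ for every $\alpha\in[0,1]$. Hence $f-\min_Cf\le2D^2/(j+2)$ after $j\ge1$ steps, and this is at most $\tau$ once $j\ge 2D^2/\tau$. Each later step with $\gamma(w)>\tau$ lowers $f$ by at least $\min\{\tau/2,\tau^2/(2D^2)\}$. ∎

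The next lemma quantifies the shifting argument used in [3, 5].

**Lemma 2** Let $F(x)\ne0$ and $y\in H$. Put $d=\|y-x\|$ and $\alpha=\langle F(x),y-x\rangle$. Then

$$\langle F(y),x-y\rangle\le(\|F(y)\|+Ld)\max\{\langle n(x),x-y\rangle,0\},\tag{4}$$

$$\langle F(y),y-x\rangle\ge\alpha-\frac{2Ld}{\|F(x)\|}\,|\alpha|.\tag{5}$$

Inequality (4) also holds whenever $x\in K\setminus A(K)$ and $y\in K$.

**Proof** Let $t=\langle n(x),y-x\rangle$. If $t\ge0$, apply quasimonotonicity to $x$ and $y+\sigma n(x)$ and let $\sigma\downarrow0$. This gives $\langle F(y),y-x\rangle\ge0$, which is (4) in this case.

For arbitrary $t$, the same observation applies to $y'=y-tn(x)$. Thus $\langle F(y'),y'-x\rangle\ge0$. Since $\|y'-x\|\le d$,

$$\langle F(y),y-x\rangle\ge t\langle F(y),n(x)\rangle-L|t|d .$$

This gives (4) for $t<0$. It also gives (5), because $\langle F(y),n(x)\rangle$ differs from $\|F(x)\|$ by at most $Ld$. Finally, a zero of $F$ in $K\setminus A(K)$ belongs to $S_D(K)$, so the left side of (4) is then nonpositive. ∎

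Part (a) of the following lemma is classical. Part (b) is a variant of an argument of Aussel and Hadjisavvas [20].

**Lemma 3** Let $K$ be nonempty, bounded, closed and convex.

(a) Let $T:K\to H$ be continuous. Suppose that $\langle T(z),y-z\rangle>0$ implies $\langle T(y),y-z\rangle>0$ for $y,z\in K$. Then the VIP for $T$ on $K$ has a solution.

(b) If $A(K)$ is countable, then $S_D(K)\ne\emptyset$.

**Proof** In case (b), put $T=F$. The sets $G(z)=\{x\in K:\langle T(z),x-z\rangle\le0\}$ are weakly compact. It suffices to find a point common to all of them. By Fan's lemma [21], one exists if every convex hull $\operatorname{conv}\{z_1,\dots,z_l\}$ of points of $K$ is covered by $G(z_1),\dots,G(z_l)$.

Suppose that a point $y$ of such a hull satisfies $\langle T(z_i),y-z_i\rangle>0$ for all $i$. In case (a), we get $\langle T(y),y-z_i\rangle>0$ for all $i$. A convex combination of these inequalities gives $0>0$.

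In case (b), the points of the hull with the same property as $y$ contain a nondegenerate segment, and none lies in $S_D(K)$. We may therefore choose $y$ with $F(y)\ne0$. Then (4) gives $\langle F(y),y-z_i\rangle>0$ for all $i$, the same contradiction. ∎

Adding a multiple of the identity can destroy quasimonotonicity. Nevertheless, it produces strong pseudomonotonicity locally, away from the zeros of $F$.

**Lemma 4** Let $T=F+\mu(\cdot-c)$ with $\mu>0$. Suppose that $F(x)\ne0$ and $4L\|x-c\|\le\|F(x)\|$. Then, for every $y\in H$,

$$\langle T(x),y-x\rangle\ge0\ \Longrightarrow\ \langle T(y),y-x\rangle\ge\tfrac\mu2\|y-x\|^2 .$$

**Proof** Keep the notation of Lemma 2, and put $\kappa=2L/\|F(x)\|$ and $\beta=\mu\langle x-c,y-x\rangle$. Then $\alpha+\beta\ge0$ and $\kappa d|\beta|\le\mu d^2/2$. Since $\langle T(y),y-x\rangle=\langle F(y),y-x\rangle+\beta+\mu d^2$, it suffices to prove

$$\langle F(y),y-x\rangle+\beta\ge-\kappa d|\beta|.$$

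If $\alpha<0$, then $|\alpha|\le\beta$, and (5) proves the claim. If $\alpha\ge0$, then $\langle F(y),y-x\rangle\ge0$ by (4). This settles the cases $\beta\ge0$ and $\kappa d\ge1$. In the remaining case, (5) gives $\langle F(y),y-x\rangle\ge\alpha(1-\kappa d)\ge|\beta|(1-\kappa d)$, as required. ∎

## 2 Convergence Analysis

Fix a starting point $a\in C$. When $S_D\ne\emptyset$, write $x^*=P_{S_D}(a)$. We use the following assumptions.

**(B1)** $F$ is quasimonotone and $L$-Lipschitz continuous on $H$.

**(B2)** $A(C)$ is countable.

**(B3)** $A(U)$ is countable for some ball $U$ of positive radius centered at $x^*$.

Assumption (B1) is (A2) of [5], and (B2) weakens its (A4). Assumption (B3) holds if $F(x^*)\ne0$. It follows from (B2) if $x^*$ is interior to $C$.

The algorithm has three subroutines. The first computes an approximate Minty solution on a closed convex set $K$.

**Procedure 1** (input $K$, $a\in K$, $\rho>0$, an integer $m\ge1$)

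*Initialization:* Set $h=\rho/(4\sqrt m)$ and $u=a$.

*Step 1:* Take $y_0\in P_K^{[h^2]}(u)$. For $j=0,\dots,m-1$, choose $y_j'\in K\cap B(y_j,h)$ and

$$y_{j+1}\in P_K^{[h^2]}\big(y_j-h\,n(y_j')\big).$$

*Step 2:* If $y_0,\dots,y_m\in B(u,\rho)$, return $y_0$. Otherwise let $y$ be one of these points outside $B(u,\rho)$. Replace $u$ by the projection of $a$ onto

$$\{z:\langle y-u,z-u\rangle\ge\tfrac14\|y-u\|^2,\ \ \langle u-a,z-u\rangle\ge0\},$$

and go to Step 1.

We require $y_j'\notin A(K)$ whenever $A(K)$ is countable. This holds with probability one if $y_j'$ is drawn uniformly from a nondegenerate segment in $K\cap B(y_j,h)$. If $K$ is a singleton or $F$ is pseudomonotone, one can simply take $y_j'=y_j$. **All statements below refer to runs that meet this requirement.**

For the other two subroutines, assume $\operatorname{diam}C\le D$. The second subroutine makes just one LMO call for each VIP it solves on a relaxation of $C$.

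**Procedure 2** (input $v\in C$, $0<r\le2D$, $0<\delta\le D$)

*Initialization:* If $\|F(v)\|\ge128Lr$, return $v$. Otherwise set

$$\Omega=B(v,r),\quad q_0=0,\quad J=\lceil9D^2/\delta^2\rceil,\quad\rho=\delta/6,\quad m=\lceil(8D/\delta)^4\rceil .$$

*Step 1:* For $i=1,\dots,J$, compute

$$\pi_i\in\operatorname*{argmin}_{z\in C}\langle q_{i-1},z\rangle,\qquad K_i=\{x\in\Omega:\langle q_{i-1},x-\pi_i\rangle\ge0\}.$$

Let $\zeta_i$ be the output of Procedure 1 for $(K_i,v,\rho,m)$, and set $q_i=q_{i-1}+\pi_i-\zeta_i$.

*Step 2:* Return $u=P_\Omega\big(J^{-1}\sum_i\pi_i\big)$.

Projections onto $K_i$, the intersection of a ball and a half-space, are explicit and need no LMO call. Procedure 2 reports failure if a run of Procedure 1 meets an empty intersection, or needs more than $1+16r^2/\rho^2$ passes through Step 1.

The third subroutine applies the inexact extragradient iteration to a sequence of regularized operators.

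**Procedure 3** (input $u\in C$, $s\ge0$, $\delta>0$)

*Initialization:* Set $\eta=1280\delta$. If $s\le\eta$, set $I=0$ and return $u$. Otherwise put $c_0=u_0=u$, $\lambda=1/(6L)$ and $\mu_i=2^iL\eta/s$. Let $I$ be the first index with $\mu_I\ge L$.

*Step 1:* For $i=0,\dots,I$, put $T_i=F+\mu_i(\cdot-c_i)$ and $\tau_i=L\delta^2/(96\mu_i)$. Starting from $\xi=u_i$, perform $\lceil240L/\mu_i\rceil$ iterations of

$$\varrho\in P_C^{[\tau_i]}(\xi-\lambda T_i(\xi)),\qquad\xi^+\in P_C^{[\tau_i]}(\xi-\lambda T_i(\varrho)).$$

Call the result $u_{i+1}$, and set $c_{i+1}=(c_i+u_{i+1})/2$.

*Step 2:* Return $u_{I+1}$.

**Algorithm 1** For $k=1,2,\dots$, perform the following stage.

*Step 1:* Set $\delta=2^{-k}D$ and $\varepsilon_k=(6404+3k)\delta$. Let $v_k$ be the output of Procedure 1 for $(C,a,D/k,k^2)$.

*Step 2:* Try the radii $r=2D/j$ in the order $j=k,k-1,\dots,1$. For each radius:

- Compute $u$ by Procedure 2 for $(v_k,r,\delta)$. If it fails, pass to the next radius.
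- Set $s=\min\{2r,\|F(u)\|/(64L)\}$, and compute $x$ by Procedure 3 for $(u,s,\delta)$.
- Take $w\in P_C^{[\delta^2]}(x-F(x)/L)$. If $\|x-w\|\le\varepsilon_k$ and $\|x-v_k\|\le13r$, accept the radius, output $x_k=w$, and end the stage.

*Step 3:* If no radius is accepted, output $x_k=v_k$.

All inexact projections onto $C$ are computed as in Lemma 1(b), starting from $a$ or a previously computed iterate in $C$. The numerical constants have not been optimized.

**Lemma 5** Suppose that $A(K)$ is countable and $S_D(K)\neq\emptyset$. Put $d=\operatorname{dist}(a,S_D(K))$. Procedure 1 returns after at most $1+16d^2/\rho^2$ passes. Its output $y_0$ satisfies $\|y_0-a\|\le d+\rho$. Moreover, for every $z\in K$, with $\ell=\|y_0-z\|+3\rho$,

$$\langle F(z),y_0-z\rangle\le3\rho\|F(z)\|+\frac{4\ell}{\sqrt m}\big(\|F(z)\|+L\ell\big).\tag{6}$$

**Proof** For $z\in K$, Lemma 1(a) and $\|y_j-y_j'\|\le h$ give

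$$\|y_{j+1}-z\|^2\le\|y_j-z\|^2-2h\langle n(y_j'),y_j'-z\rangle+5h^2 .$$

Also $\|y_0-z\|^2\le\|u-z\|^2+2h^2$. Since $(5m+2)h^2\le\rho^2/2$, for $j\le m$ we have

$$\|y_j-z\|^2+2h\sum_{i<j}\langle n(y_i'),y_i'-z\rangle\le\|u-z\|^2+\rho^2/2 .\tag{7}$$

For $z\in S_D(K)$ the sum is nonnegative. A point $y$ selected in Step 2 therefore satisfies

$$2\langle y-u,z-u\rangle\ge\|y-u\|^2-\rho^2/2\ge\tfrac12\|y-u\|^2 .$$

Thus the first half-space of Step 2 contains $S_D(K)$. So does the second, by induction and the characterization of the projection. Hence $\|u-a\|\le d$ throughout. The new point $u^+$ lies in both half-spaces, so

$$\|u^+-a\|^2\ge\|u-a\|^2+\|u^+-u\|^2\ge\|u-a\|^2+\rho^2/16 .$$

This proves the bound on the number of passes, and $\|y_0-a\|\le d+\rho$.

In the last pass, $\|u-z\|^2-\|y_m-z\|^2\le2\rho\|u-z\|$ for all $z\in K$. Since $2hm=\rho\sqrt m/2$, inequality (7) provides an index $j$ with

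$$\langle n(y_j'),y_j'-z\rangle\le\frac{4\|u-z\|+\rho}{\sqrt m}\le\frac{4\ell}{\sqrt m}.$$

We have $\|y_j'-y_0\|\le3\rho$ and $\|y_j'-z\|\le\ell$. Applying (4) to the pair $y_j',z$ gives (6). ∎

**Lemma 6** Procedure 2 uses $O(D^2/\delta^2)$ LMO calls and $O(D^8/\delta^8)$ evaluations of $F$. If $A(B(v,r))$ is countable, it does not fail, and its output $u$ lies in $C\cap B(v,r)$. In that case, unless it returns at initialization,

$$\langle F(z),u-z\rangle\le2\delta\|F(z)\|+L\delta^2\quad\forall z\in C\cap\Omega.\tag{8}$$

**Proof** The counts follow from the values of $J$ and $m$ and the cap on passes. By the choice of $\pi_i$, we have $C\cap\Omega\subset K_i\subset\Omega$. If $A(\Omega)$ is countable, Lemmas 3(b) and 5 apply to $K_i$ with $d\le r$, so there is no failure.

For $z\in C\cap\Omega$, the number $\ell$ in (6) is at most $r+D+3\rho\le4D$. Since $\sqrt m\ge64D^2/\delta^2$,

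$$\langle F(z),\zeta_i-z\rangle\le\delta\|F(z)\|+L\delta^2 .$$

The left side is affine in $\zeta_i$. Hence the inequality also holds for the mean $\bar\zeta\in\Omega$ of the points $\zeta_i$.

Since $\zeta_i\in K_i$, we have $\langle q_{i-1},\pi_i-\zeta_i\rangle\le0$. Therefore $\|q_i\|^2\le\|q_{i-1}\|^2+9D^2$. The mean $\bar\pi\in C$ of the oracle answers consequently satisfies

$$\|\bar\pi-\bar\zeta\|=\|q_J\|/J\le3D/\sqrt J\le\delta .$$

The point $u=P_\Omega\bar\pi$ lies on the segment $[v,\bar\pi]\subset C$, and $\|u-\bar\zeta\|\le\delta$. This proves (8). ∎

Inequality (8) does not give a residual of order $\delta$ at $u$ itself. The next lemma shows that such a residual is attained nearby, within the region where Lemma 4 applies.

**Lemma 7** Suppose that $A(B(v,r))$ is countable and $\|v-x^*\|\le r/2$. Let $u$ be the output of Procedure 2, and put $g=\|F(u)\|/L$ and $s=\min\{2r,g/64\}$. Then there is $\tilde z\in C\cap B(u,s)$ with $\widehat R(\tilde z)\le1280\delta$.

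**Proof** If $s=2r$, take $\tilde z=x^*$. This covers a return at initialization. If $g\le\delta$, take $\tilde z=u$.

In the remaining case, $s=g/64$, $g>\delta$, and (8) holds. The operator has no zero in $B(u,s)$. By Lemma 3(b), the VIP on $C\cap\Omega\cap B(u,s)$ has a solution $z$.

For small $t>0$, the point $u+t(v-u)$ belongs to $C$ and is interior to both balls. The sum rule for normal cones [13] therefore gives

$$F(z)+\omega+\nu(z-v)+\mu(z-u)=0,\qquad\omega\in\mathcal N_C(z),\quad\nu,\mu\ge0.\tag{9}$$

Here $\nu=0$ unless $\|z-v\|=r$, and $\mu=0$ unless $\|z-u\|=s$.

Take the inner product of (9) with $z-u$. Using (8) and $\|F(z)\|\le2Lg$, we obtain

$$\mu s^2\le\langle F(z),u-z\rangle\le4Lg\delta+L\delta^2\le5Lg\delta .$$

Thus $\mu s\le320L\delta$. Next take the inner product of (9) with $z-x^*$. Since $x^*\in S_D$ and $\|v-x^*\|\le r/2$,

$$0\le\langle F(z),z-x^*\rangle\le-\tfrac12\nu r^2+\tfrac32\mu sr .$$

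Hence $\nu r\le3\mu s$, and (9) gives $\|F(z)+\omega\|\le4\mu s\le1280L\delta$. Take $\tilde z=z$. ∎

**Lemma 8** For $s\le4D$ and $\delta\le D$, Procedure 3 uses $O((I+1)D^2/\delta^2)$ LMO calls and $O(D/\delta)$ evaluations of $F$.

Suppose in addition that $64Ls\le\|F(u)\|$ and that some $\tilde z\in C\cap B(u,s)$ has $\widehat R(\tilde z)\le\eta$. Then the output $x$ satisfies

$$\|x-u\|\le6s,\qquad R(x)\le5\eta+3(I+1)\delta .$$

**Proof** If $s\le\eta$, there is no cost, and (3) gives $R(u)\le4\eta$. Assume $s>\eta$, so that $\mu_i<2L$ for $i\le I$.

Round $i$ makes $O(L/\mu_i)$ projections. By Lemma 1(b), each costs $O(1+\mu_iD^2/(L\delta^2))$ LMO calls. Since $\sum_iL/\mu_i\le2s/\eta$, both counts follow.

Put $B=B(u,\|F(u)\|/(9L))$, $K=C\cap B$, and $e_i=L\delta/\mu_i=2^{-i}s/1280$. The ball $B(u,6s)$ lies in the interior of $B$. We prove by induction that the VIP for $T_i$ on $C$ has a solution $z_i$ such that

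$$\|z_i-u\|\le5s+\sum_{j<i}e_j,\qquad\|u_{i+1}-z_i\|\le e_i.\tag{10}$$

In particular, $z_i$ and $u_{i+1}$ belong to $B(u,6s)$.

*Existence and location of $z_i$.* The point $c_i$ is a convex combination of $u_0,\dots,u_i$, so $c_i\in B$. For every $y\in B$,

$$4L\|y-c_i\|\le\tfrac89\|F(u)\|\le\|F(y)\| .$$

Thus Lemma 4 applies to $T_i$ at every point of $B$. By Lemma 3(a), the VIP for $T_i$ on $K$ has a solution $z_i$, and

$$\langle T_i(y),y-z_i\rangle\ge\tfrac{\mu_i}2\|y-z_i\|^2\quad\forall y\in K.\tag{11}$$

For $i=0$, take $y=\tilde z$. Since $L\eta=\mu_0s$, the left side of (11) is at most $2\mu_0s\|\tilde z-z_0\|$. Hence $\|\tilde z-z_0\|\le4s$ and $\|z_0-u\|\le5s$.

For $i\ge1$, use $T_i=T_{i-1}+\mu_{i-1}(\cdot-u_i)$ and take $y=z_{i-1}$. The left side of (11) is at most $\mu_{i-1}e_{i-1}\|z_{i-1}-z_i\|$, so

$$\|z_i-z_{i-1}\|\le e_{i-1}.\tag{12}$$

This proves the first part of (10). Being interior to $B$, the point $z_i$ solves the VIP for $T_i$ on $C$. Lemma 4 then extends (11) to all $y\in C$. In both cases, $\|u_i-z_i\|\le6400e_i$.

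*Accuracy of the extragradient iterations.* Test the projection defining $\xi^+$ at $z_i$, test the projection defining $\varrho$ at $\xi^+$, and add. This gives

$$\begin{aligned}\|\xi^+-z_i\|^2\le{}&\|\xi-z_i\|^2-\|\xi-\varrho\|^2-\|\xi^+-\varrho\|^2+4\tau_i\\&-2\lambda\langle T_i(\varrho),\varrho-z_i\rangle+2\lambda\langle T_i(\xi)-T_i(\varrho),\xi^+-\varrho\rangle.\end{aligned}$$

The operator $T_i$ is $3L$-Lipschitz, so the last term is at most $\frac14\|\xi-\varrho\|^2+\|\xi^+-\varrho\|^2$. By (11) and $\lambda\mu_i\le1/3$,

$$\begin{aligned}\|\xi^+-z_i\|^2&\le\|\xi-z_i\|^2-\tfrac34\|\xi-\varrho\|^2-\lambda\mu_i\|\varrho-z_i\|^2+4\tau_i\\&\le\Big(1-\frac{\mu_i}{12L}\Big)\|\xi-z_i\|^2+4\tau_i .\end{aligned}$$

After the prescribed number of iterations,

$$\|u_{i+1}-z_i\|^2\le\exp(-20)\,6400^2e_i^2+48L\tau_i/\mu_i\le e_i^2 .$$

This completes the induction.

*The residual.* Let $p_i=\mu_i(z_i-c_i)$, so that $-p_i\in F(z_i)+\mathcal N_C(z_i)$. We have $\|p_0\|\le5L\eta$ and

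$$p_i-p_{i-1}=\mu_i(z_i-z_{i-1})+\mu_{i-1}(z_{i-1}-u_i).$$

By (10) and (12), this difference has norm at most $3L\delta$. Thus $\widehat R(z_I)\le5\eta+3I\delta$. Since $\|u_{I+1}-z_I\|\le e_I\le\delta$, inequality (3) finishes the proof. ∎

**Theorem 1** Assume (B1) and (B2). If $C$ is unbounded, assume also that $S_D\ne\emptyset$. Let $v_k$ be the output of Procedure 1 for $(C,a,\rho_k,m_k)$, where $\rho_k\to0$ and $m_k\to\infty$. Then $S_D\neq\emptyset$, and $v_k\to x^*$ strongly.

**Proof** For bounded $C$, Lemma 3(b) gives $S_D\ne\emptyset$. By Lemma 5, $\limsup\|v_k-a\|\le\|x^*-a\|$. By (6), every weak cluster point of $\{v_k\}$ lies in $S_D$. It must equal $x^*$, the unique point of $S_D$ nearest $a$. Hence $v_k\rightharpoonup x^*$ and $\|v_k-a\|\to\|x^*-a\|$, which gives strong convergence. ∎

**Theorem 2** Assume (B1), (B2) and $\operatorname{diam}C\le D$. Stage $k$ of Algorithm 1 uses $O(k^24^k)$ LMO calls and $O(k\,2^{8k})$ evaluations of $F$, with absolute constants.

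(a) If (B3) holds, then $x_k\to x^*$ strongly, and for all sufficiently large $k$,

$$R(x_k)\le5\varepsilon_k,\qquad\operatorname{Gap}(x_k)\le3LD\varepsilon_k.\tag{13}$$

(b) If $A(H)$ is countable, then $x_k\to x^*$ strongly and (13) holds for every $k$. In particular, for $N$ above an absolute constant, the last output $x$ obtained within $N$ LMO calls satisfies

$$R(x)=O\Big(\frac{D\log^2N}{\sqrt N}\Big),\qquad\operatorname{Gap}(x)=O\Big(\frac{LD^2\log^2N}{\sqrt N}\Big),$$

again with absolute constants.

(c) If $F(x^*)\ne0$, then (a) applies. Moreover, for all sufficiently large $k$, stage $k$ evaluates $F$ only in $C$, and only $O(k2^k)$ times.

**Proof** *Cost.* By Lemma 5, computing $v_k$ takes $O(k^4)$ evaluations and projections. Each projection has tolerance $D^2/(16k^4)$. This step therefore takes $O(k^8)=O(4^k)$ LMO calls.

In Procedure 3, $s\le4D$ gives $I\le k$. By Lemmas 1, 6 and 8, each of the $k$ radii costs $O(k4^k)$ LMO calls and $O(2^{8k})$ evaluations.

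*Accepted radii.* Suppose that $r$ is accepted. Lemma 1(a) gives $R(x)\le\varepsilon_k+\delta$, so $R(w)\le5\varepsilon_k$ by (3). For $z\in C$, Definition 1 gives

$$\langle F(x),w-z\rangle\le L\delta^2+L\langle x-w,w-z\rangle\le L\delta^2+LD\varepsilon_k .$$

Replacing $F(x)$ by $F(w)$ adds at most $LD\varepsilon_k$. Thus (13) holds. The acceptance test also gives

$$\|x_k-v_k\|\le13r+\varepsilon_k.\tag{14}$$

Call $r$ *good* at stage $k$ if $\|v_k-x^*\|\le r/2$ and $A(B(v_k,r))$ is countable. For a good radius, Lemmas 6–8 give

$$R(x)\le(6403+3k)\delta,\qquad\|x-v_k\|\le r+6s\le13r .$$

Then $\|x-w\|\le R(x)+\delta\le\varepsilon_k$. So a good radius is accepted unless a smaller one has already been accepted.

(a) Fix $j$ so large that $B(x^*,3D/j)\subset U$. By Theorem 1, the radius $2D/j$ is good for all large $k$. Hence (13) holds for these $k$, and (14) gives $\limsup\|x_k-x^*\|\le26D/j$. Let $j\to\infty$.

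(b) Assumption (B3) holds, and the radius $2D$ is good at every stage. The first $k$ stages use at most $ck^24^k$ LMO calls, for an absolute constant $c$. The largest $k$ with $ck^24^k\le N$ satisfies $k=O(\log N)$ and $2^{-k}=O(N^{-1/2}\log N)$. Since $\varepsilon_k$ is decreasing, (13) gives the stated bounds.

(c) In the proof of (a), choose $j$ so that also $256LD/j<\|F(x^*)\|$. For large $k$, Procedure 2 returns at initialization for every radius that is tried. All remaining evaluations take place in $C$, and their number is $O(k^4+k2^k)$. ∎

**Remark 1** If $F$ is monotone, inequality (11) holds on all of $C$ without Lemma 4. The proof of Lemma 8 then works with $K=C$, $s=D$, and any solution as $\tilde z$. Thus Procedure 3 alone reaches residual $\varepsilon$ with $O(D^2/\varepsilon^2)$ LMO calls and $O(D/\varepsilon)$ feasible evaluations, up to logarithmic factors.

**Remark 2** In Example 1 of [5], $C=[-1,1]$, $F(x)=x^2$ on $C$, and $A(H)=\{0\}$. With exact projections and $\lambda<1/L$, the extragradient method started in $(0,1]$ converges to $0\notin S_D$. Algorithm 1 converges to the Minty solution $-1$ from every starting point.

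## 3 Lower Bounds

Let $\mathcal A$ consist of the starting point and the LMO answers received so far. Every output of Algorithm 1 lies in $\operatorname{conv}\mathcal A$. We call a method a *hull method* if:

- it evaluates $F$, and returns its output, only at points of $\operatorname{conv}\mathcal A$;
- every LMO query lies in the linear span of $\mathcal A$ and the values of $F$ already computed.

The number of evaluations is not restricted. The algorithm of [5] is a hull method for all step sizes and tolerances, provided its Frank–Wolfe loops start at previously computed points.

Part (a) below is the simplex example of Jaggi [19] and Lan [22]. Part (b) combines its sparsity obstruction with the chain technique for first-order lower bounds (see, for example, [23]). Related LMO lower bounds for online learning appear in [24].

**Theorem 3** Let $N\ge1$.

(a) There is a finite-dimensional instance with $F(x)=x$, $L=1$ and $D=\sqrt2$ on which, after $N$ LMO calls, every $x\in\operatorname{conv}\mathcal A$ has $R(x)\ge D/(2\sqrt{N+1})$.

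(b) There is a finite-dimensional instance with $L=1$ and $D=\sqrt3$ in which $F$ is pseudomonotone on $H$ and $\|F\|$ is a positive constant. On this instance, the output $x$ of every hull method that makes at most $N$ LMO calls satisfies

$$R(x)\ge\frac1{80\sqrt m\,\ln(2m+2)},\qquad m=\lceil2\sqrt N\rceil+1 .$$

Here an instance includes a starting point and an exact LMO. The instance in (b) satisfies assumptions (A1)–(A4) of [5], as well as the hypothesis of Theorem 2(b).

**Proof** (a) Let $C$ be the probability simplex in $\mathbb R^{2N+2}$. Start at a vertex and use an oracle that returns vertices. A point $x\in\operatorname{conv}\mathcal A$ has at most $N+1$ nonzero coordinates. Hence

$$R(x)^2=\|x\|^2-\frac1{2N+2}\ge\frac1{2N+2}.$$

(b) Put $b=m^{-1/2}$ and $\kappa=4b^{-1}\ln(2m+2)$. Write points of $H=\mathbb R^{m+1}\times\mathbb R^{16m}$ as $x=(x_0,\dots,x_m,w)$. Let

$$C=\{0\}\times[0,b]^m\times\Delta,$$

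where $\Delta$ is the probability simplex in $\mathbb R^{16m}$. With $\psi(w)=(\|w\|^2+\kappa^{-2})^{1/2}$, define the convex functions

$$\varphi_0(x)=\exp\big(\kappa(\psi(w)-b-x_0)\big),\qquad\varphi_j(x)=\exp\big(\kappa(b/2-x_j)\big)\quad(1\le j\le m).$$

The vectors $g_j=\kappa^{-1}\nabla\ln\varphi_j$ are mutually orthogonal, with norms in $[1,\sqrt2]$. Set $\Sigma_{-1}=0$ and

$$\Sigma_j=\min\{1,\varphi_0+\dots+\varphi_j\},\quad p_j=\Sigma_j-\Sigma_{j-1},\quad V=\sum_{j=0}^mp_jg_j,\quad F=\frac{V}{5\kappa\|V\|}.$$

Since $p_0>0$, we have $0<\|p\|\le\|V\|\le\sqrt2\|p\|$, where $\|p\|$ is the Euclidean norm.

*Lipschitz continuity.* The map $V$ is locally Lipschitz. Each partial sum $\varphi_0+\dots+\varphi_j$ is strictly decreasing in $x_0$, so at almost every point none of them equals $1$.

At such a point, let $i$ be the first index whose partial sum exceeds $1$, with $i=m+1$ if there is none. Locally, $p_j=\varphi_j$ for $j<i$. If $i\le m$, then $p_i=1-\sum_{j<i}p_j$ and the later $p_j$ vanish. For the derivative $\partial$ in a unit direction $\theta$, orthogonality gives

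$$\sum_j|\partial p_j|\le2\kappa\sum_{j<i}p_j|\langle g_j,\theta\rangle|\le2\sqrt2\,\kappa\|p\| .$$

Since $\|\nabla^2\psi\|\le\kappa$, we obtain $\|\partial V\|\le4\kappa\|p\|+\kappa p_0\le5\kappa\|V\|$. Hence $F$ is $1$-Lipschitz.

*Pseudomonotonicity.* The vectors $t(x)=(p_j(x)/\varphi_j(x))_j$ have the form $(1,\dots,1,\sigma,0,\dots,0)$ with $\sigma\in[0,1]$. They are therefore totally ordered coordinatewise. For fixed $t\ge0$, the function $\Phi_t=\sum_jt_j\varphi_j$ is convex. For $t=t(x)$, it has value $\Sigma_m(x)$ and gradient $\kappa V(x)$ at $x$.

Any two points can be labeled $x,y$ so that $t(x)\le t(y)$ and $\Sigma_m(y)\le\Sigma_m(x)$. Indeed, if the two vectors differ, the smaller is not the all-ones vector, and $\Sigma_m=1$ at the corresponding point. Then

$$\Phi_{t(x)}(y)\le\Phi_{t(y)}(y)=\Sigma_m(y)\le\Sigma_m(x)=\Phi_{t(x)}(x).$$

Convexity gives $\langle V(x),y-x\rangle\le0$. Thus $\langle F(x),y-x\rangle$ and $\langle F(y),x-y\rangle$ are never both positive, so $F$ is quasimonotone. As it has no zeros, (4) shows that it is pseudomonotone. Lemma 3(b) gives $S_D\neq\emptyset$.

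*Number of calls.* Start at a vertex of $C$ with $x_1=\dots=x_m=0$. Given $q$, let the oracle return a minimizing vertex with $x_j=0$ whenever $q_j\ge0$.

Call a coordinate $j\in\{1,\dots,m\}$ *open* once a computed value of $F$ has a nonzero $j$th entry. Before that time, all queries and all points of $\mathcal A$ have zero $j$th entry.

To open coordinate $j+1$, where $1\le j<m$, the method must evaluate $F$ at a point with $p_{j+1}>0$. This requires $\varphi_0<1$ and $\varphi_j<1$, hence $\|w\|<b$ and $x_j>b/2$. That point puts weight greater than $1/2$ on oracle answers whose $j$th coordinate is $b$. If there are $l$ such answers, then $\|w\|\ge1/(2\sqrt l)$. Hence $l>m/4$.

All these answers were received after coordinate $j$ opened. Opening coordinate $m$ therefore takes more than $m(m-1)/4\ge N$ calls. Consequently the output has $x_m=0$, and so $\sum_jp_j=1$ there.

*Residual of the output.* Let $E$ contain the indices $j\ge1$ with $x_j<3b/4$, together with $0$ if $\psi(w)>3b/4$. For $j\notin E$ we have $p_j\le\exp(-\kappa b/4)=1/(2m+2)$. Since $\|p\|^2\ge1/(m+1)$,

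$$\sum_{j\in E}p_j^2\ge\tfrac34\|p\|^2 .$$

Put $\chi=1/(5\kappa\|V\|)$, and note that $\chi p_j\le1/\kappa\le b/4$. The projection onto $C$ acts separately on its factors. For $j\in E$ with $j\ge1$, we have $x_j+\chi p_j\in[0,b]$. The $j$th component of the residual thus has magnitude $\chi p_j$.

If $0\in E$, the $w$-component of $F(x)$ is $\beta w$ with $\beta=\chi p_0/\psi(w)<1$. Let $\bar w$ be the barycenter of $\Delta$. Then $P_\Delta((1-\beta)w)=(1-\beta)w+\beta\bar w$, and

$$\|w-\bar w\|^2=\psi(w)^2-\kappa^{-2}-b^2/16\ge\psi(w)^2/4 .$$

So the $w$-component of the residual has norm at least $\chi p_0/2$. Altogether,

$$R(x)^2\ge\frac{\chi^2}4\sum_{j\in E}p_j^2\ge\frac{3\chi^2\|V\|^2}{32}\ge\frac1{400\kappa^2}.$$

Substituting the value of $\kappa$ proves (b). ∎

## 4 Conclusions

For Lipschitz quasimonotone operators with countably many non-Minty zeros in $C$, feasible inexact projections suffice for strong convergence to the nearest Minty solution, whenever one exists. One always exists if $C$ is bounded.

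For bounded $C$, and with the condition on zeros imposed on $H$, residual $\varepsilon$ can be reached with $D^2/\varepsilon^2$ linear minimizations up to logarithmic factors. This order is optimal for methods that return convex combinations of oracle answers. Hull methods need $D^4/\varepsilon^4$ calls, again up to logarithms.

Two questions remain. Our general bound on operator evaluations is of order $(D/\varepsilon)^8$ up to logarithms, and we do not claim that it is sharp. We have also not determined whether the uniform rate holds when the zeros of $F$ outside $C$ are unrestricted.
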